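# Markov degree of toric homogeneous Markov chain models as a function of the path length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Markov degree of the toric homogeneous Markov chain (THMC) model depends on the path length $T$. For every number of states, with or without self-loops and with or without initial parameters, we prove that it agrees for all large $T$ with a quasi-polynomial, which can be computed from the number of states. We then impose rational linear constraints on the logarithms of the parameters. For each such log-linear model, the face lattice of the model polytope and the normality of the semigroup are eventually periodic in $T$, and normality for all $T$ is decidable. The Markov degree of these models is far less regular. A set of integers $T\ge3$ is the set of lengths at which some log-linear model has a quadratic Markov basis if and only if it is decidable in space $O(\log T)$. Moreover, no algorithm decides whether a given log-linear model has a quadratic Markov basis for every $T$.

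**Keywords.** Toric ideals · Markov bases · toric homogeneous Markov chains · semigroups · quasi-polynomials · undecidability

## 1 Introduction

A time-homogeneous Markov chain on the states $[S]=\{1,\dots,S\}$ gives the path $w=s_1\cdots s_T$ the probability
$$
P(w)=\pi_{s_1}p_{s_1s_2}\cdots p_{s_{T-1}s_T}. \tag{1.1}
$$
If the parameters are arbitrary positive numbers and (1.1) is normalized over all paths, we obtain the toric homogeneous Markov chain (THMC) model. One may keep or omit the self-loops $p_{ii}$, and keep or omit the initial parameters $\pi_i$. We call the four resulting models the *standard models* on $S$ states.

The exact conditional test of Diaconis and Sturmfels [5] walks among the data sets that have the observed sufficient statistic. Its steps come from a Markov basis, that is, from a binomial generating set of the toric ideal of the model. The *Markov degree* $\mu(T)$ is the number of paths that such a walk must be able to change at once. The basic problem for the THMC model is to understand how its Markov bases depend on $T$.

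Takemura and Hara [18, 8] found Markov bases for two states and all $T$. Haws, Martín del Campo, Takemura and Yoshida [9], continuing [10], treated three states without self-loops and initial parameters. They determined the facets of the model polytope, reduced the normality of the semigroup to finitely many values of $T$, and deduced that $\mu(T)\le6$. They conjectured that $\mu(T)=2$, which Norén [13] proved, and they asked when normality holds for more states. Further relations for homogeneous chains appear in [7]. We know of no published result giving the form of $\mu(T)$ for $S\ge4$.

We prove that, for every standard model, $\mu(T)$ agrees for all large $T$ with a quasi-polynomial computable from $S$ (Theorem 4.4). We also consider *log-linear models*, in which some transitions may be forbidden and the logarithms of the parameters range over a rational linear subspace. This includes models with tied parameters. For each log-linear model, the face lattice and normality are eventually periodic in $T$, with a computable period and threshold (Theorem 3.4). So the reduction of normality to a finite computation, carried out in [9] for three states, is always possible.

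No such reduction exists for quadratic generation. The sets $\{T:\mu(T)=2\}$ arising from log-linear models are exactly the sets decidable in space $O(\log T)$ (Theorem 5.6). For instance, there is a single model whose Markov degree is $2$ when $T$ is prime and $3$ when $T$ is composite. Whether the analogue of Norén's theorem holds for a given log-linear model is undecidable (Theorem 5.7).

Our positive results use the theorem of Bogart, Goodrick and Woods on parametric Presburger arithmetic [1]. The closest earlier work is their paper [2], which shows that a semigroup with a *fixed* number of generators, each polynomial in a parameter, has eventually quasi-polynomial Betti numbers. Here the number of generators grows with $T$. Section 5 shows that this makes a real difference, and Section 4 has to use the structure of paths to overcome it. The use of a Graver basis there follows work on Markov complexity [16, 11]. Our negative results are in the spirit of the universality theorem of De Loera and Onn [4] for three-way tables, but they concern one fixed model as $T$ varies.

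The paper is arranged as follows. Section 2 fixes notation. Section 3 treats the polytope, the semigroup and the moves of large degree. Section 4 treats the remaining moves of the standard models. Section 5 constructs log-linear models with prescribed quadratic lengths, and Section 6 discusses what is left open.

## 2 Notation

Throughout, $T\ge3$, and $[a,b]$ denotes an interval of integers. For a finite nonempty set $V$ of vectors, $t*V$ is the set of sums of $t$ elements of $V$, with repetitions allowed. A function of $T$ is *eventually quasi-polynomial* (EQP) if, for some modulus, it agrees with a polynomial on each residue class for all large $T$.

Let $G$ be a directed graph on $[S]$ with edge set $E$ and at least one directed cycle. Self-loops are allowed and count as cycles. A *path of length $T$* is a word $w=s_1\cdots s_T$ all of whose transitions lie in $E$. Its vector of transition counts is $x(w)\in\mathbb N^E$.

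A *log-linear model* on $G$ is given by vectors $f_i\in\mathbb Z^d$ for $i\in[S]$ and $f_{ij}\in\mathbb Z^d$ for $ij\in E$. Its parameters are $\pi_i=e^{\theta\cdot f_i}$ and $p_{ij}=e^{\theta\cdot f_{ij}}$ with $\theta\in\mathbb R^d$. The column of its design matrix indexed by $w$ is
$$
a_w=\Big(1,\ f_{s_1}+\sum_{t=1}^{T-1}f_{s_ts_{t+1}}\Big).
$$
The model is *free* if $a_w=(1,x(w))$ for all $w$, or if $a_w=(1,e_{s_1},x(w))$ for all $w$, where $e_i$ is a unit vector. The standard models are the free models on the complete graph, with or without self-loops.

We write $A^T$ for the set of distinct columns. The *model polytope* is $\operatorname{conv}(A^T)$. The semigroup $\Sigma_T=\mathbb NA^T$ is *normal* if it equals $\mathbb ZA^T\cap\operatorname{cone}(A^T)$. The *degree* of a vector is its first coordinate.

### 2.1 Fibers and Markov degree

The *fiber* $\mathcal F_b$ of $b\in\Sigma_T$ consists of the multisets of columns with sum $b$. A *move of degree at most $k$* replaces at most $k$ members of a multiset by columns with the same sum. Moves of degree at most $2$ are *quadratic*. We define $\mu(T)$ as the least $k\ge2$ such that moves of degree at most $k$ connect every fiber. Paths with equal columns are exchanged by moves of degree one, so $\mu(T)$ is the usual Markov degree, with the convention that it is at least $2$.

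For $b$ of degree $n\ge2$, let $\Gamma_b$ be the graph whose vertices are the $a\in A^T$ with $b-a\in\Sigma_T$. Distinct vertices $a,a'$ are adjacent if $b-a-a'\in\Sigma_T$.

The members of a multiset in $\mathcal F_b$ form a clique of $\Gamma_b$, and these cliques cover all vertices and edges. Two multisets differ by a move of degree less than $n$ exactly when they share a member. Hence the components of $\Gamma_b$ correspond to the classes of $\mathcal F_b$ under moves of degree less than $n$.

We call $b$ *critical* if $\Gamma_b$ is disconnected. For each $T$ there are finitely many critical vectors, and
$$
\mu(T)=\max\big(\{2\}\cup\{\deg b: b\text{ critical}\}\big). \tag{2.1}
$$
More precisely, if $\Gamma_b$ has $c$ components, then every minimal binomial generating set of the toric ideal has $c-1$ elements of multidegree $b$; see [3].

### 2.2 Definable families

A family of sets $X_t\subseteq\mathbb Z^k$, $t\in\mathbb N$, is *definable* if it is described by one formula of the following kind. The formula is built from linear inequalities with coefficients in $\mathbb Z[t]$, Boolean operations, and quantifiers over integer variables other than $t$.

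**Theorem 2.1** ([1, Theorem 1.15 and Corollary 1.16]). *Let $X_t$ be definable. Then $\{t:X_t\ne\emptyset\}$ is eventually periodic. If every $X_t$ is finite, then $|X_t|$ is EQP, and the maximum of any coordinate on $X_t$ agrees with an EQP function wherever $X_t\neq\emptyset$.*

It is also decidable from the formula whether $X_t\ne\emptyset$ for all $t$; see [12, Section 1 and Theorem 2]. It follows that the periodic sets and the maxima in Theorem 2.1 can be computed. Indeed, one can enumerate the candidate thresholds, periods and polynomials, and the correctness of a candidate is a decidable statement.

## 3 The model polytope and the semigroup

In this section we fix an arbitrary log-linear model.

**Lemma 3.1.** *One can compute $M$ and $T_0$ and, for each $T_1\in[T_0,T_0+M-1]$, vectors $b_j$ of degree $1$ and finite nonempty sets $V_j$ of vectors of degree $0$, such that*
$$
A^{T_1+Mt}=\bigcup_{j=1}^m\,(b_j+t*V_j)\qquad\text{for all }t\ge0. \tag{3.1}
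$$

*Proof.* Write a path as its initial state followed by its sequence of edges. These words form a regular language. By Parikh's theorem [14], the set of all pairs $(T,a_w)$ is a computable finite union of sets $q+\mathbb Nq_1+\dots+\mathbb Nq_r$ with all $q_i\ne0$. Each $A^T$ is finite, so each $q_i$ has positive $T$-coordinate.

Let $M$ be a common multiple of these coordinates. Using $\mathbb Nq_i=\bigcup_{0\le s<k}(sq_i+\mathbb Nkq_i)$, we may assume that every $q_i$ has $T$-coordinate $M$. Let $T_0$ exceed the $T$-coordinates of all the base points $q$. Each set of the union then contributes to $A^{T_1+Mt}$ either nothing or a set $b+(s+t)*V$, with $s$ independent of $t$. The latter is the union of the sets $b'+t*V$ over $b'\in b+s*V$. ∎

We now fix one progression $T=T_1+Mt$, with $t\ge1$. We call the columns $b_j+tv$, for $v\in V_j$, *pure*. Counted with multiplicity, there are $N=\sum_j|V_j|$ of them. By repeating a term of (3.1) we may assume that $N\ge2$.

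**Lemma 3.2.** *The family $\Sigma_T$ is definable. If $b\in\Sigma_T$ has degree at least $N$, then $b-a\in\Sigma_T$ for some pure column $a$.*

*Proof.* The sums of $n_j$ elements of $b_j+t*V_j$ form the set $n_jb_j+(tn_j)*V_j$. Hence $b\in\Sigma_T$ if and only if there are $n_j,y_{jv}\in\mathbb N$ with
$$
b=\sum_jn_jb_j+\sum_j\sum_{v\in V_j}y_{jv}v,\qquad \sum_{v\in V_j}y_{jv}=tn_j\quad\text{for all }j.
$$
This proves definability. The $N$ numbers $y_{jv}$ add up to $t\deg b$. If $\deg b\ge N$, then some $y_{jv}\ge t$, and the corresponding $n_j$ is positive. Subtract $t$ from $y_{jv}$ and $1$ from $n_j$. ∎

The graphs $\Gamma_b$ can have arbitrarily many vertices, so their connectivity is not automatically expressible by a formula. In large degree, the pure columns make it so.

**Proposition 3.3.** *The critical vectors of degree greater than $N$ form a definable family.*

*Proof.* Let $\deg b>N$ and let $a$ be a vertex of $\Gamma_b$. By Lemma 3.2 applied to $b-a$, the vertex $a$ is equal or adjacent to a pure vertex. On a shortest path of a graph, at most three vertices are equal or adjacent to any given vertex. Hence every shortest path of $\Gamma_b$ has at most $3N$ vertices.

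Thus $b$ is critical if and only if some two vertices are not the ends of any sequence $a_1,\dots,a_{3N}$ of vertices in which consecutive terms are equal or adjacent. Vertices and adjacency are definable by Lemma 3.2, so this condition is definable. ∎

**Theorem 3.4.** *For every log-linear model the following hold, with computable periods, thresholds and polynomials.*

1. *The face lattice of $\operatorname{conv}(A^T)$ is eventually periodic in $T$.*
2. *The set of $T$ for which $\Sigma_T$ is normal is eventually periodic. In particular, it is decidable whether $\Sigma_T$ is normal for all $T$.*
3. *There is a computable constant $N_0$ such that $\max(\mu(T),N_0)$ is EQP.*

*Proof.* It suffices to work on each progression.

(1) The polytope is the convex hull of the pure columns. Its face lattice is determined by the signs of the minors of the matrix of pure columns. These minors are polynomials in $t$, so their signs are constant beyond a computable bound.

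(2) By Carathéodory's theorem and Cramer's rule, an integer vector $b$ lies in $\operatorname{cone}(A^T)$ if and only if $\delta(t)^2b\in\Sigma_T$ for one of these minors with $\delta(t)\neq0$. Also $\mathbb ZA^T=\Sigma_T-\Sigma_T$. Hence $(\mathbb ZA^T\cap\operatorname{cone}(A^T))\setminus\Sigma_T$ is definable, and Theorem 2.1 applies. The finitely many small values of $T$ can be tested directly.

(3) Let $N_0$ be the largest value of $N$ over the progressions. Apply Theorem 2.1 to Proposition 3.3 and use (2.1). ∎

**Proposition 3.5.** *For every log-linear model, the set $\{T:\mu(T)=2\}$ is decidable in space $O(\log T)$.*

*Proof.* On each progression, the existence of a critical vector of degree greater than $N$ is eventually periodic. It remains to test whether $\Gamma_b$ is connected for all $b\in\Sigma_T$ with $3\le\deg b\le N$. These vectors, the columns, and the unknowns in Lemma 3.2 all have $O(\log T)$ bits. So we can run through the vectors $b$, and test vertices and adjacency by exhaustive search, in space $O(\log T)$. Each $\Gamma_b$ has $T^{O(1)}$ vertices, and connectivity of undirected graphs is decidable in logarithmic space by Reingold's theorem [15]. ∎

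## 4 Markov degree of the standard models

We now fix a free model on a graph $G$. Let $\nu$ be the largest number of vertex-disjoint directed cycles in $G$, and put $\kappa=\max(\nu,2)$. We first lower the constant of Proposition 3.3 to $\kappa$. We then show that a standard model always has $\mu(T)\ge\kappa$ for $T\ge4$.

### 4.1 Exchanging cycles

A *circulation* is a vector $z\in\mathbb Z^E$ whose inflow equals its outflow at every state. We write $\ell(z)$ for the sum of its entries. Cycles are simple and directed, and we identify them with their incidence vectors.

By Euler's theorem, $x\in\mathbb N^E$ is the count vector of a path from $s$ to $s'$ if and only if two conditions hold. The outflow minus the inflow of $x$ must be $e_s-e_{s'}$, and the support of $x$ together with $s$ must be weakly connected. Therefore, adding a circulation gives another path from $s$ to $s'$ whenever the result is non-negative and the support is unchanged, or is enlarged only by a cycle that meets it.

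Fix $n>\kappa$. A *sample* $\xi$ is a list of $n$ paths of a common length, each recorded by its two endpoints and its count vector $x_k$. We write $\xi\approx\eta$ if the corresponding multisets of columns are connected by moves of degree at most $\kappa$.

Let $\Lambda$ be the lattice of lists $(z_1,\dots,z_n)$ of circulations with $\ell(z_k)=0$ for all $k$ and $\sum_kz_k=0$. Adding an element of $\Lambda$ to the count vectors preserves the length and the sufficient statistic. Put $L=S!$.

**Lemma 4.1.** *For every $g\in\Lambda$ one can compute $K(g)\geq1$ with the following property. If a sample $\xi$ satisfies $x_k(e)\ge K(g)$ whenever $g_k(e)\ne0$, then $\xi+Lg$ is a sample and $\xi\approx\xi+Lg$.*

*Proof.* A *cover* is a list $\mathcal C=(\mathcal C_1,\dots,\mathcal C_n)$ of sets of cycles such that every edge in the support of $g_k$ lies on a cycle of $\mathcal C_k$. A sample is *$K$-heavy on $\mathcal C$* if, for all $k$, we have $x_k(e)\ge K$ on every edge of every cycle of $\mathcal C_k$.

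Each $x_k$ is the sum of a simple path, possibly empty, and a non-negative integer combination of cycles. If $G$ has $\Theta$ cycles, then an edge with $x_k(e)>\Theta K$ lies on a cycle whose coefficient is at least $K$. There are finitely many covers. So it suffices to find, for each cover, a number $K(\mathcal C)\ge1$ such that the conclusion holds for all samples that are $K(\mathcal C)$-heavy on $\mathcal C$. We use downward induction on $\sum_k|\mathcal C_k|$.

*Case 1: some $c\in\mathcal C_k$ and $c'\in\mathcal C_l\setminus\mathcal C_k$ share a vertex.* Let $\mathcal C'$ be obtained by adding $c'$ to $\mathcal C_k$, and put $q=K(\mathcal C')$. Define $h\in\Lambda$ by
$$
h_k=-h_l=q\big(\ell(c)\,c'-\ell(c')\,c\big),
$$
with all other components zero. Put $K(\mathcal C)=(S+1)q+L\|g\|_\infty$, and let $\xi$ be $K(\mathcal C)$-heavy on $\mathcal C$.

Both $\xi$ and $\xi+Lg$ are samples that are $(S+1)q$-heavy on $\mathcal C$. Adding $h$ lowers entries only on $c$ in path $k$ and on $c'$ in path $l$, and by at most $Sq$. Since $c$ and $c'$ meet, $\xi+h$ and $\xi+Lg+h$ are samples. Moreover, $\xi+h$ is $q$-heavy on $\mathcal C'$. Hence
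$$
\xi\approx\xi+h\approx\xi+h+Lg\approx\xi+Lg,
$$
where the outer steps are quadratic moves and the middle step holds by induction.

*Case 2: there are no such cycles.* Let $R_1,\dots,R_r$ be the connected components of the union of all cycles occurring in $\mathcal C$. They are vertex-disjoint and each contains a cycle, so $r\le\nu$. Say that $k$ *owns* $R_\rho$ if $\mathcal C_k$ contains a cycle in $R_\rho$. By the assumption of this case, the cycles of $\mathcal C_k$ then cover every edge of $R_\rho$.

Let $c_\rho$ be a multiple of a cycle in $R_\rho$ with $\ell(c_\rho)=L$. The restriction $g_{k\rho}$ of $g_k$ to $R_\rho$ is a circulation, and it is zero unless $k$ owns $R_\rho$. With $m_{k\rho}=\ell(g_{k\rho})$, we have
$$
Lg_k=\sum_\rho(Lg_{k\rho}-m_{k\rho}c_\rho)+\sum_\rho m_{k\rho}c_\rho .
$$

For fixed $\rho$, the circulations $Lg_{k\rho}-m_{k\rho}c_\rho$ have $\ell=0$ and sum to zero over $k$. So the first part is a sum of elements of $\Lambda$, each supported on one $R_\rho$ and involving two of its owners.

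The integer matrix $(m_{k\rho})$ has zero row and column sums. It is therefore a sum of $\pm1$ matrices of alternating cycles contained in its support. Each such cycle uses equally many rows and columns, hence at most $r$ rows. It gives an element of $\Lambda$, because all the $c_\rho$ have the same value of $\ell$.

Thus $Lg=h^{(1)}+\dots+h^{(s)}$, where each $h^{(i)}\in\Lambda$ changes at most $\kappa$ paths, and changes them only on components that they own. Put $K(\mathcal C)=1+\sum_i\|h^{(i)}\|_\infty$. Then the $h^{(i)}$ can be added one at a time without changing any support. ∎

**Proposition 4.2.** *For a free model and a fixed $n>\kappa$, the critical vectors of degree $n$ form a definable family with parameter $T$, and a formula for it can be computed.*

*Proof.* The Graver basis of $\Lambda$ is a computable finite subset such that every element of $\Lambda$ is a sum of its members with no cancellation in any coordinate [17]. Let $K\ge1$ be at least $K(g)$ for all its members $g$.

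The *profile* of a sample records the endpoints of its paths and, for all $k$ and $e$, the numbers $\min(x_k(e),K)$ and $x_k(e)\bmod L$. The number of profiles is bounded independently of $T$.

Let $\xi$ and $\eta$ have the same statistic $b$ and the same profile. Since the model is free, they have the same total transition counts. So $\eta-\xi=Lz$ with $z\in\Lambda$, and both samples have entries at least $K$ wherever $z\ne0$. Write $z=g^{(1)}+\dots+g^{(s)}$ as a sum of Graver elements without cancellation. Each partial sum $\xi+L(g^{(1)}+\dots+g^{(i)})$ lies entrywise between $\xi$ and $\eta$. Lemma 4.1 therefore applies at every step, and $\xi\approx\eta$.

Now consider the graph whose vertices are the profiles of the samples with statistic $b$. Join two profiles if they belong to two such samples with a common column. As $\kappa<n$, the vector $b$ is critical if and only if this graph is disconnected. By Euler's theorem, the presence of each vertex and each edge is a definable condition on $b$. Disconnectedness is a fixed Boolean combination of these finitely many conditions. ∎

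### 4.2 The complete graph

A standard model has $\nu=S$ if self-loops are allowed, and $\nu=\lfloor S/2\rfloor$ otherwise.

**Lemma 4.3.** *Every standard model satisfies $\mu(T)\ge\nu$ for all $T\ge4$.*

*Proof.* We may assume that $\nu\ge3$. Choose disjoint cycles $c_i$, $i\in\mathbb Z/\nu$, that are all self-loops or all $2$-cycles, and a vertex $v_i$ on each. For $0\le k\le T-2$, let $w_{i,k}$ be the path that takes $k$ steps in $c_i$ ending at $v_i$, then the edge $v_iv_{i+1}$, and then $T-2-k$ steps in $c_{i+1}$. Put $W_k=\{w_{i,k}:i\in\mathbb Z/\nu\}$. Then $W_0$ and $W_2$ have the same initial states and transition counts.

Consider any multiset in their fiber. Each $c_i$ carries only $T-2$ transitions, so each of the $\nu$ paths uses one of the $\nu$ connecting edges, and hence exactly one. The paths are therefore $w_{i,k_i}$ for some integers $k_i$. Counting the transitions in $c_{i+1}$ gives $k_{i+1}=k_i$, so the multiset is some $W_k$. Distinct $W_k$ share no column. Hence the statistic of $W_0$ is critical of degree $\nu$. ∎

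**Theorem 4.4.** *For every $S\ge2$, the Markov degree $\mu(T)$ of each of the four standard models on $S$ states is EQP. A threshold, a period and the polynomials can be computed from $S$. For a free model on an arbitrary graph, the same holds for $\max(\mu(T),\nu)$, with the graph as input.*

*Proof.* On each progression of Lemma 3.1, apply Proposition 3.3 to the degrees above $N$ and Proposition 4.2 to the finitely many degrees $n$ with $\kappa<n\le N$. This shows that the critical vectors of degree greater than $\kappa$ form a definable family. By (2.1) and Theorem 2.1, the function $\max(\mu(T),\kappa)=\max(\mu(T),\nu)$ is EQP and computable. For a standard model and $T\ge4$, it equals $\mu(T)$ by Lemma 4.3. ∎

### 4.3 Fibers of degree $\nu$

The hypothesis $n>\kappa$ in Proposition 4.2 cannot be weakened to $n\ge\kappa$. The example below also shows that the minimal Markov bases of the standard models are less regular than their largest degree.

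Let $G$ have the seven states $\alpha_1,\alpha_2,\alpha_3,\omega,\beta_1,\beta_2,\beta_3$, the edges $\alpha_i\omega$ and $\omega\beta_j$, and a self-loop at every state except $\omega$. Here $\nu=6$.

Let $T=2h+3$, and let $p,q\ge1$ with $p+q\le h$. Put $(\delta_1,\delta_2,\delta_3)=(p,q,-p-q)$. Let $b(p,q)$ be the statistic of degree $6$ with count $2h+\delta_i$ on the loop at $\alpha_i$, count $2h$ on the loop at each $\beta_j$, and count $2$ on every other edge. If the model has initial parameters, two paths start at each $\alpha_i$.

**Proposition 4.5.** *The graph $\Gamma_{b(p,q)}$ has exactly $1+\lfloor\gcd(p,q)/2\rfloor$ components.*

*Proof.* No path visits $\omega$ twice, so each of the six paths enters and leaves $\omega$ once. It has $h+y$ loops at some $\alpha_i$ and $h-y$ loops at some $\beta_j$, where $|y|\le h$. Call $y$ its *value*. The two values at $\alpha_i$ add up to $\delta_i$, and the two values at $\beta_j$ add up to $0$.

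The paths form a $2$-regular bipartite multigraph on the $\alpha_i$ and $\beta_j$. A double edge would force some $\delta_i=0$, so this multigraph is a hexagon. The pairs of values at $\alpha_1,\alpha_2,\alpha_3$ are then
$$
(y,\ p-y),\qquad(y-p,\ p+q-y),\qquad(y-p-q,\ -y),
$$
with $y\in J=[p+q-h,h]$. An element of the fiber consists of such a $y$ and a labelling of the three $\beta$-vertices of the hexagon.

Transposing two labels is a move of degree at most $4$, so the labelling does not affect the component. Elements with parameters $y\ne y'$ share a path, for suitable labellings, exactly when
$$
y+y'\in\{p,\ p+q,\ 2p+q\}.
$$
These relations preserve $y$ up to sign modulo $g=\gcd(p,q)$.

The reflection $y\mapsto p+q-y$ maps $J$ onto itself and negates residues modulo $g$. Combining it with the other two relations connects any two elements of $J$ that differ by $p$ or by $q$. We have $|J|\ge p+q$. On any $p+q$ consecutive integers, adding $p$ or subtracting $q$ is a rotation by $p$ modulo $p+q$. So these steps connect each residue class modulo $g$ in $J$. The components thus correspond to the orbits of negation on $\mathbb Z/g$. ∎

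Hence $b(p,q)$ fails to be critical exactly when $p$ and $q$ are coprime. The number of such pairs is asymptotic to $3h^2/\pi^2$, which is impossible for an integer-valued EQP function. By Theorem 2.1, the critical vectors of degree $6$ are not definable. The same fibers occur in both standard models with self-loops whenever $S\ge7$.

## 5 Markov degree of log-linear models

We now construct models in which a single fiber of degree $3$ carries out a computation, while quadratic moves connect all other fibers.

### 5.1 A quadratic set with one missing sum

Call a finite set of vectors *quadratic* if any two lists of its elements with the same length and sum are connected by steps that change two entries and preserve their sum. Transpositions are such steps, so we may equally use multisets. Intervals are quadratic. A Cartesian product of quadratic sets is quadratic, since the factors can be treated one at a time.

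**Lemma 5.1.** *The set $F=\{0,1,2,3,5,8,11\}\cup[16,30]$ is quadratic, and $F+F=[0,60]\setminus\{15\}$.*

*Proof.* The second statement is checked directly. Call a pair of elements of $F$ *wide* if no pair with the same sum has a larger maximum. Replacing a pair that is not wide by the wide pair with the same sum increases the sum of squares. So every multiset can be moved to a *reduced* one, in which all pairs are wide.

The gaps of $F$ are $g=4,6,7,9,10,12,13,14,15$. A wide pair containing neither $0$ nor $30$ has sum $g$ or $30+g$ for a gap $g$. In the first case it is one of the *low* pairs
$$
\{3,1\},\ \{5,1\},\ \{5,2\},\ \{8,1\},\ \{8,2\},\ \{11,1\},\ \{11,2\},\ \{11,3\}.
$$
In the second case it is one of the *high* pairs
$$
\{29,5\},\ \{28,8\},\ \{29,8\},\ \{28,11\},\ \{29,11\},\ \{26,16\},\ \{27,16\},\ \{28,16\},\ \{29,16\}.
$$
Every listed pair except $\{3,1\}$ has exactly one member in $\{5,8,11,16\}$. So the only triple all of whose pairs are listed is $\{11,3,1\}$.

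Delete the entries $0$ and $30$ from a reduced multiset and call the remainder its *core*. The core is empty, a singleton, a listed pair, or $\{11,3,1\}$. The cores other than high pairs have the sums $0,\dots,29$, each exactly once. The high pairs have the sums $30+g$, each exactly once.

A reduced multiset is determined by its size, sum and core. So if two distinct reduced multisets have the same size and sum, their cores have sums $g$ and $30+g$ for some gap $g$, and the first has one more entry $30$.

Let $g^-<g<g^+$ be the neighbours of $g$ in $F$. Then $g^+-g^-\in\{2,3,5\}\subset F$. For $g\ne15$, the two multisets are connected by
$$
\{30,\ g-g^-,\ g^-\}\to\{30+g-g^+,\ g^+-g^-,\ g^-\}\to\{30+g-g^+,\ 0,\ g^+\}.
$$
For $g=15$, use $\{30,1,3,11\}\to\{29,2,3,11\}\to\{29,0,5,11\}\to\{29,0,0,16\}$. ∎

### 5.2 Counter machines

Call a family of sets indexed by $T\ge3$ *elementary* if it is a finite union of *pieces* $b+(T-2)*V$, with $b$ and $V$ independent of $T$. Elementary families are closed under finite unions, Cartesian products and integer affine maps. They include the constant finite sets, $\{T-1\}$, $[0,T-2]$ and $[0,T-1]$.

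**Lemma 5.2.** *Let $\mathcal T\subseteq\{3,4,\dots\}$ be decidable in space $O(\log T)$. There are an integer $k$, sets $C_T^+\subseteq C_T\subseteq[0,T-1]^k$, and maps $\varphi_T:C_T\to C_T$ fixing $C_T^+$ pointwise, such that:*

1. *$C_T$, $C_T^+$ and the graph of $\varphi_T$ are elementary;*
2. *$T\in\mathcal T$ if and only if every forward orbit of $\varphi_T$ meets $C_T^+$.*

*The pieces can be computed from a machine deciding $\mathcal T$ and its space bound.*

*Proof.* Consider deterministic machines with finitely many control states and $r$ counters in $[0,T-1]$, all initially zero. In each step, the control state selects a counter and adds $1$ or $-1$ to it modulo $T$. The next control state depends on the current one and on whether the counter wrapped around.

By the standard simulation of tapes by counters [6], one can construct such a machine that reaches an accepting state exactly when $T\in\mathcal T$. Indeed, the machine can test a counter for zero and can produce $T-1$. A tape of $O(\log T)$ bits fits into a fixed number of counters, whose binary digits are accessed by doubling and halving with auxiliary counters.

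Encode the control state by a unit vector, and let $c_0$ be the initial configuration. Choose $h$ so that $T^h$ exceeds the number of configurations for every $T\ge3$. Let $C_T$ consist of all pairs $(c,\theta)$, where $c$ is a configuration and $\theta\in[0,T^h-1]$ is a clock written with $h$ digits in base $T$. Let $C_T^+$ consist of the pairs with $c$ accepting. On the other pairs put
$$
\varphi_T(c,\theta)=\begin{cases}(\operatorname{next}(c),\ \theta+1)&\text{if }\theta<T^h-1,\\ (c_0,\ 0)&\text{if }\theta=T^h-1.\end{cases}
$$
Every orbit meets $C_T^+$ or passes through $(c_0,0)$. The orbit of $(c_0,0)$ meets $C_T^+$ exactly when the machine accepts, because a run that accepts repeats no configuration before doing so. This proves (2).

The sets $C_T$ and $C_T^+$ are products of elementary families. Split the graph of $\varphi_T$ according to the control state, the wrapping of the counter, and the number of carries in the clock. Up to the order of coordinates, each part is a product of constants, of the sets
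$$
\{(x,x):x\in[0,T-1]\},\quad\{(x,x+1):x\in[0,T-2]\},\quad\{(T-1,0)\},\quad[0,T-1]\times\{0\},
$$
and of their transposes. This proves (1). ∎

### 5.3 The design matrix

Fix the data of Lemma 5.2. The families
$$
H_T=\{(u,u):u\in C_T\}\cup\{(u,\varphi_T(u)):u\in C_T\},\qquad D_T=[-(T-1),T-1]^k\setminus\{0\}
$$
are elementary. Table 1 defines seven *labels* $\lambda\in[0,30]^3$. Each has an elementary family $\Pi_\lambda\subset\mathbb Z^k\times\mathbb Z^k$ of *positions*.

**Table 1.** Labels and positions.

| $\lambda$ | $\Pi_\lambda$ |
|---|---|
| $X=(6,6,0)$ | $C_T\times\{0\}$ |
| $Y=(9,0,6)$ | $\{0\}\times C_T$ |
| $Z=(0,9,9)$ | $-H_T$ |
| $P=(3,6,1)$ | $\big(D_T\times(-C_T)\big)\cup\big(\{0\}\times(-C_T^+)\big)$ |
| $P'=(3,9,8)$ | $\{(0,0)\}$ |
| $Q=(1,1,6)$ | $(-C_T)\times D_T$ |
| $Q'=(8,8,9)$ | $\{(0,0)\}$ |

Choose a cube $U=[-R,R]^{2k}$ containing the vectors $b$ and the sets $V$ of all pieces of these families. The cube $B_T=(T-1)*U$ then contains every $\Pi_\lambda$. From now on we omit the degree coordinate, and write a column as a triple (level, label, position).

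**Lemma 5.3.** *One can construct a log-linear model on a complete graph without self-loops, with all $f_i=0$, whose columns for every $T\ge3$ are exactly the following:*

- *the ordinary columns $\{0\}\times F^3\times B_T$;*
- *the special columns $\{0\}\times\{\lambda\}\times\Pi_\lambda$, for the seven labels $\lambda$;*
- *the upper columns $[1,T-1]\times[-30,30]^3\times B_T$.*

*Proof.* We first allow self-loops. We define finitely many *classes* $\gamma$, each with a label in $[0,30]^3$ and two sets $V^0_\gamma,V_\gamma\subseteq U$.

For every $\tau\in[0,30]^3$, take two *plain* classes with label $\tau$ and $V_\gamma=U$. Put $V_\gamma^0=U$ if $\tau\in F^3$, and $V_\gamma^0=\emptyset$ otherwise. For every piece $b+(T-2)*V$ of every $\Pi_\lambda$, take one further class with label $\lambda$, $V_\gamma^0=\{b\}$ and $V_\gamma=V$.

The states are the pairs $(\gamma,v)$ with $v\in U$, together with one state $o$. For $j=(\gamma,v)$, let $\tau(j)$ be the label of $\gamma$ and let $v(j)=v$. Put $\tau(o)=0$ and $v(o)=0$. Define
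$$
f_{ij}=\big(\varepsilon_{ij},\ \tau(j)-\tau(i),\ v(j)\big).
$$
Here $\varepsilon_{ij}=0$ for the transitions $o\to(\gamma,v)$ with $v\in V_\gamma^0$, and for the transitions $(\gamma,v')\to(\gamma,v)$ with $v\in V_\gamma$. For all other transitions, $\varepsilon_{ij}=1$. The column of a path has label $\tau(s_T)-\tau(s_1)$ and position $v(s_2)+\dots+v(s_T)\in B_T$.

The paths of level $0$ that start at $o$ give exactly the ordinary and special columns. Any other path of level $0$ stays in one class, so its label is $0\in F^3$ and its column is ordinary.

A path of positive level gives an upper column. Conversely, take a level $y\in[1,T-1]$ and a label in $[-30,30]^3$. Choose plain classes $\gamma_0,\dots,\gamma_y$, with consecutive classes distinct, such that the label of $\gamma_y$ minus that of $\gamma_0$ is the given label. A path running through these classes in order has level $y$, and its vectors $v(s_t)$ can be chosen freely in $U$. So every upper column occurs.

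Finally, replace each state by two copies, keep the vectors $f_{ij}$, and delete the self-loops. Every new path projects to an old one, and every old path lifts by alternating between the copies. The set of columns is unchanged. ∎

### 5.4 Connectivity of the fibers

**Lemma 5.4.** *Quadratic moves connect every fiber of positive level.*

*Proof.* Let the fiber have degree $n$ and level $y\ge1$. Every multiset in it has an upper member. Call the members of level $0$ *lower*.

Every integer in $[-30,60]$ is the sum of an element of $\{0,30\}$ and an element of $[-30,30]$. So, by pairing each lower member in turn with an upper one, we may give all lower members labels in $\{0,30\}^3\subset F^3$. Next, as long as there is a lower member and a member of level at least $2$, transfer one unit of level from the second to the first.

If $y\ge n$, we end with upper members only. The upper columns form a product of intervals, so all such multisets are connected.

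If $y<n$, we end with $y$ members of level $1$ and $n-y$ lower members with labels in $\{0,30\}^3$. All of them may take any position in $B_T$, so quadratic moves rearrange the positions freely.

It remains to treat one label coordinate at a time. In such a coordinate, the lower entries can be permuted, and the upper entries can be redistributed freely with their sum fixed. Suppose that one of two arrangements has more lower entries equal to $30$ than the other. Its upper entries then sum to at most $30y-30$, so we can redistribute them to make one of them some $z\le0$. The step $(30,z)\to(0,z+30)$ reduces the discrepancy. Repeating this connects the two arrangements. ∎

**Proposition 5.5.** *The model of Lemma 5.3 has $\mu(T)=2$ for $T\in\mathcal T$, and $\mu(T)=3$ for all other $T\ge3$.*

*Proof.* By Lemma 5.4, we need only consider fibers of level $0$ and degree at least $3$. All label coordinates then lie in $F\cup\{6,9\}$. Two such numbers add up to $15$ only if they are $6$ and $9$. Call a pair of columns *locked* if the sum of their labels has a coordinate equal to $15$.

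By Lemma 5.1, an unlocked pair can be replaced by two ordinary columns. A pair with an ordinary member is never locked. Hence a multiset containing an unlocked pair can be moved, one member at a time, to a multiset of ordinary columns.

Call a multiset *good* if quadratic moves connect it to a multiset of ordinary columns. Since $F^3\times B_T$ is quadratic, all good multisets in a fiber are connected to one another.

The locked pairs of labels and their sums are
$$
\begin{aligned}
X+Y&=(15,6,6), & X+Z=P+P'&=(6,15,9), & Y+Z=Q+Q'&=(9,9,15),\\
&& X+P'&=(9,15,8), & Y+Q'&=(17,8,15),\\
&& P+Z&=(3,15,10), & Q+Z&=(1,10,15).
\end{aligned}\tag{5.1}
$$
The graph formed by these nine pairs has no loops, and its only triangle is $XYZ$. So a multiset of size at least $3$ with no unlocked pair is a triple with labels $X,Y,Z$. Its positions are
$$
(u,0),\qquad(0,w),\qquad(-u',-w'),\qquad\text{where }(u',w')\in H_T.
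$$

If $u\ne u'$, replace the $X$- and $Z$-columns by the $P$-column at $(u-u',-w')$ and the $P'$-column. If $w\ne w'$, replace the $Y$- and $Z$-columns by the $Q$-column at $(-u',w-w')$ and the $Q'$-column. In either case the new triple has an unlocked pair, so it is good.

There remain the triples with $(u,w)=(u',w')\in H_T$, which we denote by $\langle u,w\rangle$. They all lie in the fiber of degree $3$ with label $(15,15,15)$ and position $0$. Every other fiber is connected by quadratic moves, so $\mu(T)\le3$. This last fiber contains a good triple, namely three copies of the column with label $(5,5,5)$ and position $0$. Hence $\mu(T)=2$ if and only if every $\langle u,w\rangle$ is good.

A locked pair can only be replaced by a locked pair with the same label sum. So (5.1) and Table 1 give all the quadratic moves from $\langle u,w\rangle$.

- The $XY$-pair cannot be changed.
- The $YZ$-pair has position sum $(-u,0)$. It leads exactly to the triples $\langle u,w''\rangle$ with $(u,w'')\in H_T$.
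- The $XZ$-pair has position sum $(0,-w)$. It leads to the triples $\langle u'',w\rangle$ with $(u'',w)\in H_T$. It can also be replaced by a $PP'$-pair, giving a good triple, exactly when $w\in C_T^+$.

View $H_T$ as the edge set of a bipartite graph on two copies of $C_T$. The edges $(u,u)$ join the two copies of each point, so its components correspond to the weak components of the graph of $\varphi_T$. By the list above, every $\langle u,w\rangle$ is good if and only if each of these components meets $C_T^+$.

Since $\varphi_T$ fixes $C_T^+$, the orbit of $u$ meets $C_T^+$ if and only if the orbit of $\varphi_T(u)$ does. So each component meets $C_T^+$ exactly when every orbit does. By Lemma 5.2, this is the condition $T\in\mathcal T$. ∎

**Theorem 5.6.** *For a set $\mathcal T\subseteq\{3,4,\dots\}$, the following are equivalent.*

1. *$\mathcal T=\{T:\mu(T)=2\}$ for some log-linear model.*
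2. *$\mathcal T$ is decidable in deterministic space $O(\log T)$.*
3. *Some log-linear submodel of a standard model without self-loops and initial parameters has $\mu(T)=2$ for $T\in\mathcal T$, and $\mu(T)=3$ for all other $T\ge3$.*

*Proof.* Proposition 3.5 gives (1)⇒(2), and Proposition 5.5 gives (2)⇒(3). The implication (3)⇒(1) is immediate. ∎

**Theorem 5.7.** *No algorithm decides whether a given log-linear model has $\mu(T)=2$ for all $T\ge3$, or whether this holds for all large $T$. Both problems remain undecidable for submodels of the standard models without self-loops and initial parameters that satisfy $\mu(T)\le3$ for all $T$.*

*Proof.* Given a Turing machine, let $\mathcal T$ be the set of $T\ge3$ such that the machine does not halt on the empty input within $\lfloor\log_2T\rfloor$ steps. This set is decidable in space $O(\log T)$, and Lemmas 5.2 and 5.3 construct the corresponding model effectively. If the machine never halts, then $\mu(T)=2$ for all $T$. If it halts, then $\mu(T)=3$ for all large $T$. ∎

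## 6 Discussion

The route taken in [9], from facets to normality, concerns properties that are eventually periodic in every log-linear model. Theorem 3.4 gives an algorithmic answer to the question about normality raised there, for any number of states and any set of forbidden transitions. We do not give a graph-theoretic criterion for normality. Nor do we give useful bounds on the thresholds and periods in Theorems 3.4 and 4.4, and the algorithms are not practical.

Quadratic generation is of a different nature. By Theorem 3.4(3), the Markov degree of a log-linear model differs from a quasi-polynomial by a bounded amount. By Theorem 5.6, this bounded amount can encode any computation in space $O(\log T)$. The standard models avoid this for two reasons. Their fibers of degree greater than $\kappa$ are governed by exchanges of cycles, and their irregular fibers of smaller degree are hidden by the bound $\mu(T)\ge\kappa$.

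For a free model with forbidden transitions, the second reason may fail, and Proposition 4.5 shows that greatest common divisors can appear in degree $\nu$. Our results leave this case open.

**Question 6.1.** Is $\mu(T)$ eventually quasi-polynomial for every free model on an arbitrary directed graph?

## References

1. Bogart, T., Goodrick, J., Woods, K.: Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. Discrete Analysis 2017:4 (2017)
2. Bogart, T., Goodrick, J., Woods, K.: Periodic behavior in families of numerical and affine semigroups via parametric Presburger arithmetic. arXiv:1911.09136
3. Bruns, W., Herzog, J.: Semigroup rings and simplicial complexes. J. Pure Appl. Algebra **122**, 185–208 (1997)
4. De Loera, J.A., Onn, S.: Markov bases of three-way tables are arbitrarily complicated. J. Symbolic Comput. **41**, 173–181 (2006)
5. Diaconis, P., Sturmfels, B.: Algebraic algorithms for sampling from conditional distributions. Ann. Statist. **26**, 363–397 (1998)
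6. Fischer, P.C., Meyer, A.R., Rosenberg, A.L.: Counter machines and counter languages. Math. Systems Theory **2**, 265–283 (1968)
7. Gasbarra, D., Kubjas, K., Kulathinal, S., Kushnerchuk, N., Mohammadi, F., Sebag, E.: Discrete-time, discrete-state multistate Markov models from the perspective of algebraic statistics. arXiv:2602.09619
8. Hara, H., Takemura, A.: A Markov basis for two-state toric homogeneous Markov chain model without initial parameters. J. Japan Statist. Soc. **41**, 33–49 (2011)
9. Haws, D., Martín del Campo, A., Takemura, A., Yoshida, R.: Markov degree of the three-state toric homogeneous Markov chain model. Beitr. Algebra Geom. **55**, 161–188 (2014)
10. Haws, D., Martín del Campo, A., Yoshida, R.: Degree bounds for a minimal Markov basis for the three-state toric homogeneous Markov chain model. In: Harmony of Gröbner Bases and the Modern Industrial Society. World Scientific (2012)
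11. Koyama, T., Ogawa, M., Takemura, A.: Markov degree of configurations defined by fibers of a configuration. arXiv:1405.2676
12. Mansutti, A., Starchak, M.R.: One-parametric Presburger arithmetic has quantifier elimination. In: MFCS 2025; arXiv:2506.23730
13. Norén, P.: The three-state toric homogeneous Markov chain model has Markov degree two. J. Symbolic Comput. **68**, 285–296 (2015)
14. Parikh, R.J.: On context-free languages. J. ACM **13**, 570–581 (1966)
15. Reingold, O.: Undirected connectivity in log-space. J. ACM **55**(4), Article 17 (2008)
16. Santos, F., Sturmfels, B.: Higher Lawrence configurations. J. Combin. Theory Ser. A **103**, 151–164 (2003)
17. Sturmfels, B.: Gröbner Bases and Convex Polytopes. University Lecture Series, vol. 8. American Mathematical Society (1996)
18. Takemura, A., Hara, H.: Markov chain Monte Carlo test of toric homogeneous Markov chains. Stat. Methodol. **9**, 392–406 (2012)
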